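# Decontamination with Fewer Mixtures than Base Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mutual contamination model, $M$ samples are drawn from unknown mixtures of $L$ unknown base distributions. The known nonparametric guarantees for recovering the base distributions require the mixing matrix to have full column rank, so that $M\ge L$. This paper removes that requirement for demixing of mixed membership models and for classification with partial labels. For jointly irreducible base distributions, we give necessary and sufficient conditions for identifiability, and an estimator that is consistent whenever they hold. We also prove a finite sample bound and determine the minimax cost of rank deficiency. Finally, if the base distributions have anchor regions and at most $s<L$ of them overlap, then $s+1$ mixtures are necessary in general and suffice for almost every mixing matrix, however large $L$ is.

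## 1. Introduction

A learner is often given several samples that contain the same latent classes in different, unknown proportions. Mutual contamination models (Blanchard and Scott, 2014) describe this situation. There are $L\geq 2$ *base distributions* $P=(P_1,\dots,P_L)^T$, and the learner observes independent samples

$$X^i_1,\dots,X^i_{n_i}\overset{i.i.d.}{\sim}\tilde P_i=\sum_{j=1}^L\pi_{ij}P_j,\qquad i=1,\dots,M.$$

Both $P$ and the row-stochastic *mixing matrix* $\Pi=(\pi_{ij})$ are unknown. We revisit two problems studied by Katz-Samuels, Blanchard and Scott (2019), henceforth KBS.

**Demixing of Mixed Membership Models:** The task is to find $P$ up to a permutation. KBS prove identifiability when $P$ is jointly irreducible and $\Pi$ has full column rank (their Theorem 2). Their main estimation result (Theorem 5) gives consistency, without a rate, under full rank and a stronger support condition.

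**Classification with Partial Labels:** The *partial label matrix* $\Pi^+=(\mathbf 1\{\pi_{ij}>0\})$ is known, and the task is to find $P$ in the correct order. KBS prove analogous results (their Theorems 3 and 6), again under full column rank.

The rank assumption excludes experiments with a few large samples and many classes. It is also built into the method of KBS, whose outputs are linear combinations of the $\tilde P_i$. When $M<L$, some base distribution lies outside this span.

Our contributions are as follows. (i) We replace full rank by a condition that is necessary and sufficient under joint irreducibility (Theorems 1 and 2). (ii) We give a finite sample bound that remains valid when the assumptions hold only approximately (Theorem 3). (iii) We prove consistency under the exact condition, which removes both the rank condition and the support condition from the estimation theorems of KBS (Theorem 4). (iv) We determine the minimax cost of rank deficiency (Theorem 5). (v) Under the support condition, we show that the number of mixtures needed is $s+1$, where $s<L$ bounds the number of base distributions that overlap (Theorem 6).

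### 1.1 Notation

We write $[L]=\{1,\dots,L\}$, $\Delta_L$ for the probability simplex, and $e_j$ for its vertices. Norms $\|\cdot\|$ and distances between vectors are $\ell_1$ unless marked otherwise. For a matrix $C$, $\operatorname{conv}C$ is the convex hull of its columns. Mixing matrices have no zero column. Suprema over classes of sets are assumed measurable.

## 2. Related Work

### 2.1 Demixing Mixed Membership Models

Roberts et al. (2022) prove identifiability under anchor regions and full rank. They work with the posterior probability of the sample index, and we adopt these coordinates. Kanamori et al. (2026) replace irreducibility by marginal independence and retain full rank. Fan et al. (2026) develop minimax theory for demixing densities. Our loss is uniform error over a class of events, and our bounds do not replace theirs.

Scott (2015) gives a rate for mixture proportion estimation, and de Juan et al. (2026) give finite sample bounds for label noise transition matrices. We know of no earlier consistency theorem for overlapping nonparametric base distributions with an unknown, rank-deficient mixing matrix.

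### 2.2 Classification with Partial Labels

Liu and Dietterich (2014) need no rank condition. However, they assume that the classes do not overlap and that no label always accompanies another. KBS allow arbitrary overlap but need full rank. Within the mutual contamination model, our condition covers both cases.

### 2.3 Underdetermined Matrix Factorization

Our geometric arguments build on three ideas developed for finite matrices.

First, the columns of a separable factorization can be found as vertices of a polytope even if they are linearly dependent (Arora et al., 2012; Gillis, 2014; Zhu et al., 2014).

Second, uniqueness of nonnegative solutions of a known linear system is governed by the faces of that polytope (Donoho and Tanner, 2005). The threshold $2s+1$ in Proposition 1 is the classical one from this theory. Slawski and Hein (2013) show that nonnegativity can replace a sparsity penalty, and Khajehnejad et al. (2011) use expanders for nonnegative recovery.

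Third, sources can be separated when at most $M-1$ are active at a time (Georgiev et al., 2005). Nadisic et al. (2020) identify the columns of a sparse separable factorization as the data points that are not sparse combinations of other data points. Theorem 6 uses their criterion.

In these works the mixed vectors are observed, exactly or with small additive error. In our model they are likelihood ratios of unknown distributions, with no smoothness, and are never observed. Most of our analysis addresses this difficulty.

## 3. Conditions for Identifiability

A *factorization* of $\tilde P$ is a pair $(\Pi,P)$ with $\tilde P=\Pi P$. We keep the names that KBS give to their two assumptions on $P$.

**(A)** $P_1,\dots,P_L$ are *jointly irreducible*: if $\sum_j\alpha_jP_j$ is a distribution, then every $\alpha_j\ge0$.

**(A″)** The sample space is $\mathbb R^d$, and $\operatorname{supp}P_j\not\subseteq\bigcup_{k\ne j}\operatorname{supp}P_k$ for every $j$.

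Under **(A″)**, each $P_j$ gives positive mass to an open box that is null for the other base distributions. We call such a set an *anchor* for $j$. Condition **(A″)** is strictly stronger than **(A)**.

**Definition 1.** A nonempty $T\subseteq[L]$ is an *overlap set* if some nonzero measure $G\ge0$ satisfies $G\le P_j$ for all $j\in T$. The *overlap number* of $P$ is the largest size of an overlap set.

In place of full column rank, we assume the following.

**(B★)** For every nonzero $h\in\ker\Pi$, the set $\{j:h_j>0\}$ is not an overlap set.

Under full rank, **(B★)** is vacuous. For a rank-deficient example, take

$$\Pi=\frac12\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\end{pmatrix},\qquad P_j=\operatorname{unif}[j,j+\tfrac32].$$

The kernel is spanned by $(1,-1,1,-1)^T$. Thus **(B★)** asks only that $P_1\perp P_3$ and $P_2\perp P_4$, which is true. None of the four base distributions lies in the span of the three mixtures.

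## 4. The Population Case

### 4.1 Background

Define

$$R=\frac{\tilde P}{M},\qquad \bar P=\sum_iR_i,\qquad w_j=\frac1M\sum_i\pi_{ij},\qquad \nu_j=w_jP_j,\qquad c_j=\frac{\Pi_{:,j}}{Mw_j}.$$

The matrix $C=(c_1,\dots,c_L)$ is column-stochastic, and $R=C\nu$. We also view $\nu$ as the law of a pair $(J,X)$, where $X\sim\bar P$ and $J$ is its hidden class. The densities $r=dR/d\bar P\in\Delta_M$ and $\eta=d\nu/d\bar P\in\Delta_L$ satisfy

$$r(x)=C\eta(x)\quad\text{for }\bar P\text{-a.e. }x.\tag{1}$$

For an event of positive probability, put $r(E)=R(E)/\bar P(E)$ and $\eta(E)=\nu(E)/\bar P(E)$.

Conversely, any column-stochastic $C$ and simplex-valued $\eta$ that satisfy (1), with $w_j=\int\eta_j\,d\bar P>0$, define a factorization with $\Pi=MC\operatorname{diag}(w)$. The kernels of $\Pi$ and $C$ have the same sign patterns, and vectors in $\ker C$ sum to zero.

**Lemma 1.**

1. Condition **(A)** holds if and only if $\operatorname{ess\,sup}\eta_j=1$ for every $j$. In that case, $\operatorname{conv}C$ is the convex hull of the support of the law of $r(X)$.
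2. A nonempty $T$ is an overlap set if and only if $\bar P(\min_{j\in T}\eta_j>0)>0$. In particular, $T(x)=\{j:\eta_j(x)>0\}$ is an overlap set for a.e. $x$.

For $L=2$, the characterization in statement 1 appears in Blanchard et al. (2016).

### 4.2 Demixing Mixed Membership Models

**Theorem 1.** *Let $(\Pi,P)$ satisfy **(A)**. It is, up to permutation, the only factorization of $\tilde P$ with at most $L$ jointly irreducible base distributions if and only if **(B★)** holds.*

*If **(B★)** fails and no $P_j$ is $\{0,1\}$-valued, then there is a continuum of jointly irreducible factorizations with exactly $L$ base distributions and the same $\Pi^+$.*

The proof is constructive. The $c_j$ are the vertices of the polytope in Lemma 1, and $\eta(x)$ is the unique nonnegative solution of (1). The inverse that is applied to $r(x)$ depends on the face containing $r(x)$, which allows the procedure to leave the span of $\tilde P$.

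If all $P_j$ have positive densities, then every nonempty subset of $[L]$ is an overlap set. In this case Theorem 1 shows that full rank is necessary.

### 4.3 Classification with Partial Labels

**Theorem 2.** *Let $(\Pi,P)$ satisfy **(A)**. If **(B★)** holds and the columns of $\Pi^+$ are distinct, then $(\Pi,P)$ is the only jointly irreducible factorization with partial label matrix $\Pi^+$. If no $P_j$ is $\{0,1\}$-valued, both conditions are necessary.*

Given a bound on the overlap number, **(B★)** can often be verified from $\Pi^+$ alone. Call $\Pi$ *$s$-identifying* if **(B★)** holds for every $P$ with overlap number at most $s$. Let $\Gamma(T)$ be the set of rows of $\Pi^+$ that have a one in some column of $T$.

**Proposition 1.** *Let $1\le s\le L$.*

1. *An $s$-identifying $M\times L$ mixing matrix exists if and only if $M\ge\min(L,2s+1)$.*
2. *Every mixing matrix with pattern $\Pi^+$ is $s$-identifying if and only if $\Gamma(T)\ne\Gamma(U)$ for all disjoint nonempty $T,U$ with $|T|\le s$. Such patterns exist with $M=O(s\log(eL/s))$.*

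Thus, for bounded overlap, logarithmically many partial labels suffice whatever the unknown weights are.

## 5. Estimators for the Finite Sample Setting

Let $\mathcal E$ be a class of events that contains the whole space and has VC dimension at most $V$, where $1\le V<\infty$. We measure error by the pseudometric

$$\operatorname{err}(\hat\nu,\nu)=\min_{\text{permutations }\psi}\ \sup_{E\in\mathcal E}\sum_j|\hat\nu_{\psi(j)}(E)-\nu_j(E)|.$$

Let $n=\lfloor\min_in_i/2\rfloor$. Form two disjoint data sets, each with $n$ points from every sample, and put $N=Mn$. A dagger denotes an empirical quantity computed from the first data set, as in $r^\dagger(E)=R^\dagger(E)/\bar P^\dagger(E)$. Write the second data set as $(I_t,X_t)_{t\le N}$, where $I_t$ is the sample index. For $\delta\in(0,1)$, set

$$\epsilon=K\sqrt{\frac{M+VL\log L+\log(1/\delta)}{N}},$$

where $K$ is an absolute constant fixed in Appendix C.1. As in KBS, $L$ is known.

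### 5.1 The Estimator

We first estimate $C$. Every vector $r(E)$ lies in $\operatorname{conv}C$. We choose $L$ reliably estimated vectors whose hull nearly contains all the others. The use of VC confidence radii follows Blanchard et al. (2010).

> **Algorithm 1: ColumnsHat**
>
> 1. Consider only $E\in\mathcal E$ with $\bar P^\dagger(E)>0$, and put $\operatorname{rad}(E)=2\epsilon/\bar P^\dagger(E)$.
> 2. Choose $E_1,\dots,E_L$ to minimize
> $$\Psi=\max\Big\{\max_l\operatorname{rad}(E_l),\ \sup_E\big[\operatorname{dist}\big(r^\dagger(E),\operatorname{conv}\{r^\dagger(E_l)\}_{l\le L}\big)-\operatorname{rad}(E)\big]\Big\}.$$
> 3. Return $\hat C=(r^\dagger(E_1),\dots,r^\dagger(E_L))$.

The minimum exists because $\Psi$ takes finitely many values. Since $\hat C$ need not be injective, we invert it locally. For $T\subseteq[L]$, define

$$\sigma_T=\min\{\|Ch\|:\ \|h\|=1,\ h_k\ge0\text{ for }k\notin T\},$$

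and define $\hat\sigma_T$ in the same way from $\hat C$. These numbers lie in $[0,1]$, and they equal $1$ for $T=\emptyset$. Condition **(B★)** says exactly that $\sigma_T>0$ for all overlap sets $T$.

**Lemma 2.** *If $\hat\sigma_T>0$ and $v\in\{\pm1\}^L$, there is $y_{v,T}\in\mathbb R^M$ with $\|y_{v,T}\|_\infty\le1/\hat\sigma_T$ such that $\hat c_k\cdot y_{v,T}\le v_k$ for all $k$, with equality for $k\in T$.*

Fix such vectors using only $\hat C$. For candidate supports $S=(S_1,\dots,S_L)\in\mathcal E^L$, put $T_S(x)=\{j:x\in S_j\}$. Let $\mathcal F$ consist of the functions

$$f(x)=\hat\tau\,\mathbf 1_E(x)\times\begin{cases}y_{v,T_S(x)}&\text{if }\hat\sigma_{T_S(x)}\ge\hat\tau,\\ y_{v,\emptyset}&\text{otherwise,}\end{cases}\tag{2}$$

where $E\in\mathcal E$, $S\in\mathcal E^L$, $v\in\{\pm1\}^L$, and $\hat\tau$ is one of the positive numbers $\hat\sigma_T$. All of them satisfy $\|f(x)\|_\infty\le1$. The second step is a minimum distance estimator in the spirit of Yatracos (1985).

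> **Algorithm 2: RelabelHat**
>
> 1. Compute $\hat C$ by ColumnsHat.
> 2. Choose labels $\hat J_1,\dots,\hat J_N\in[L]$ to minimize
> $$\sup_{f\in\mathcal F}\Big|\frac1N\sum_t\big(f_{I_t}(X_t)-\hat c_{\hat J_t}\cdot f(X_t)\big)\Big|.$$
> 3. Let $\hat\nu$ be the empirical law of the pairs $(\hat J_t,X_t)$, and let $\hat w_j$ be the mass of $\hat\nu_j$.
> 4. Return $\hat P_j=\hat\nu_j/\hat w_j$ (arbitrary if $\hat w_j=0$) and $\hat\Pi=M\hat C\operatorname{diag}(\hat w)$.

### 5.2 A Finite Sample Bound

Three quantities govern the error, and the estimator needs none of them:

$$\gamma=\min_j\operatorname{dist}\big(c_j,\operatorname{conv}\{c_k\}_{k\ne j}\big),\qquad b=\max_j\inf_{E\in\mathcal E,\ \bar P(E)>0}\frac{\epsilon+\sum_{k\ne j}\nu_k(E)}{\bar P(E)},$$

$$a(\tau)=\inf_{S\in\mathcal E^L}\Pr\big(J\notin T_S(X)\ \text{ or }\ \sigma_{T_S(X)}<\tau\big).$$

Condition **(B★)** implies $\gamma>0$. The term $b$ is small when every class has a nearly pure event of appreciable mass. The term $a(\tau)$ is small when $\mathcal E$ approximates the supports and their overlaps are well conditioned.

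**Theorem 3.** *Let $(\Pi,P)$ be any factorization with $\gamma>0$. With probability at least $1-\delta$, RelabelHat satisfies*

$$\operatorname{err}(\hat\nu,\nu)\le\mathcal B:=\inf_{0<\tau\le1}\frac1\tau\Big(\frac{156\,b}{\gamma}+3a(\tau)\Big).$$

*On the same event, after a common permutation of the outputs,*

$$\sup_{E\in\mathcal E}\sum_jw_j|\hat P_j(E)-P_j(E)|\le2\mathcal B,\qquad \frac1M\sum_{i,j}|\hat\pi_{ij}-\pi_{ij}|\le2\mathcal B.$$

The key point is that the inequalities of Lemma 2 hold for every labeling, and they are equalities for the true labeling when $S$ describes the true supports. The estimator therefore never has to select $S$.

Three consequences follow.

*Rates.* Suppose every class has an anchor in $\mathcal E$ of $\bar P$-mass at least $\alpha$. Then $b\le\epsilon/\alpha$. Under full rank, taking every $S_j$ to be the whole space gives $a(\sigma_{[L]})=0$. Hence the error is $O_P(n^{-1/2})$ under the assumptions of KBS, with $\mathcal E$ containing all open balls or boxes. The same rate holds under **(B★)** if, in addition, the sets $\{\eta_j>0\}$ belong to $\mathcal E$.

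*Stability.* If a fraction $\beta$ of each such anchor comes from other classes, then $b\le\beta+\epsilon/\alpha$. The additional error in $\hat\Pi$ is linear in $\beta$. This gives one answer to the stability question raised in Section 6 of KBS.

*Conditioning.* The constants need not deteriorate when $M\ll L$. Appendix B.3 gives matrices with $M=O(s^2\log^2L)$, $\gamma\ge2/3$, and $\sigma_T\ge1/3$ for all $|T|\le s$.

### 5.3 Sieve Estimators

Suppose the $\sigma$-algebra is countably generated, as it is on $\mathbb R^d$. Let $\mathcal A_n$ be the algebra generated by the first $\lfloor\frac12\log_2n\rfloor$ generators. It has at most $\sqrt n$ atoms. The following is our main estimation result.

**Theorem 4.** *Assume **(A)** and **(B★)**. Run RelabelHat with the class $\mathcal E\cup\mathcal A_n$ and $\delta=n^{-2}$. Almost surely, up to permutations of the outputs,*

$$\hat\Pi\to\Pi\qquad\text{and}\qquad\max_j\sup_{E\in\mathcal E}|\hat P_j(E)-P_j(E)|\to0.$$

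*Suppose also that $\Pi^+$ is known and has distinct columns. Order the outputs to minimize $\sum_{(i,j):\,\Pi^+_{ij}=0}\hat c_{ij}$. Then the convergence holds in this order.*

By Theorem 1, a single estimator is thus consistent at every identifiable, jointly irreducible demixing model.

### 5.4 The Cost of Rank Deficiency

The term $a(\tau)$ cannot be removed. Fix $\Pi$ with $\gamma>0$, and put $\tau_0=\min_j\sigma_{\{j\}}>0$. For even $V$, let $\mathcal E$ consist of the unions of at most $V/2$ intervals in $\mathbb R$. For $\theta\in[0,1]$, let $\mathcal M(\theta)$ be the set of $P$ such that:

- the $P_j$ are mutually singular and satisfy **(A″)**;
- each $j$ has an anchor interval of $P_j$-mass at least $1/2$;
- $a(\tau_0)\le\theta$.

All these models satisfy **(B★)**. Let $\mathcal R_n$ be the infimum of the numbers $t$ for which some estimator has $\operatorname{err}\le t$ with probability at least $3/4$ throughout $\mathcal M(\theta)$.

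**Theorem 5.** *With constants depending only on $\Pi$,*

$$\mathcal R_n\asymp\begin{cases}\min\{1,\sqrt{V/n}\}&\text{if }\Pi\text{ has full column rank},\\ \min\{1,\theta+\sqrt{V/n}\}&\text{otherwise.}\end{cases}$$

*The lower bounds hold even if $\Pi$ is known. RelabelHat attains the upper bounds without knowing $\Pi$ or $\theta$.*

So full rank is exactly what permits a uniform rate over arbitrarily complicated supports.

### 5.5 Almost Every Mixing Matrix

Theorem 1 allows competing factorizations to overlap arbitrarily. If the overlap number is known to be less than $M$, then almost every mixing matrix works, including those for which some $c_j$ lie inside $\operatorname{conv}C$.

Enumerate the open boxes in $\mathbb R^d$ with rational corners as $B_1,B_2,\dots$, and put $m=\lceil\log n\rceil$. Call a box *active* if it is among the first $m$ and its $\bar P^\dagger$-mass is at least $1/m$. Call a vector *sparse* if it has at most $M-1$ nonzero entries.

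> **Algorithm 3: SparseDemixHat**
>
> 1. Accept an active box $B$ if both of the following hold.
>    - (a) $\|R^\dagger(B\cap B_k)-\bar P^\dagger(B\cap B_k)\,r^\dagger(B)\|\le n^{-1/4}$ for all $k\le m$.
>    - (b) $r^\dagger(B)$ is farther than $n^{-1/4}$ from every convex combination of at most $M-1$ vectors $r^\dagger(B')$ with $B'$ active and $\|r^\dagger(B')-r^\dagger(B)\|\ge1/m$.
> 2. Scan the accepted boxes in order. Keep $r^\dagger(B)$ if it is farther than $1/m$ from all vectors already kept. The first $L$ kept vectors form $\hat C$. If there are fewer, choose $\hat C$ arbitrarily.
> 3. For each atom $A$ of $\mathcal A_n$, let $\hat z(A)$ minimize $\|\hat Cz-r^\dagger(A)\|$ over sparse $z\in\Delta_L$. If $A$ contains no data, take any $r^\dagger(A)\in\Delta_M$.
> 4. Return $\hat\nu(E)=\sum_A\hat z(A)\bar P^\dagger(A\cap E)$.

**Theorem 6.** *Let $P$ satisfy **(A″)** and have overlap number $s$, and let $M\ge s+1$. For Lebesgue-almost every $M\times L$ mixing matrix $\Pi$:*

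1. *Up to permutation, $(\Pi,P)$ is the only factorization with at most $L$ base distributions that satisfies **(A″)** and has overlap number less than $M$.*
2. *SparseDemixHat satisfies $\operatorname{err}(\hat\nu,\nu)\to0$ almost surely.*

*Conversely, suppose $M\le s<L$. There is a $P$ satisfying **(A″)**, with overlap number $s$, such that for every $\Pi$ the mixtures $\Pi P$ have infinitely many factorizations into $L$ base distributions satisfying **(A″)** with overlap number at most $s$.*

For example, three mixtures determine any number of anchored base distributions of which no three overlap. The main difficulty in the proof is that test (b) compares a true column with a growing collection of noisy vectors. We show that, for almost every $\Pi$, the relevant separation is at least an inverse power of $\log n$, which dominates the sampling error.

## 6. Discussion

The number of mixtures needed for decontamination is governed by how many base distributions overlap, and it can be far below $L$. Our results are statistical: the estimators involve exhaustive searches, and we do not claim that they are computationally efficient. They also take $L$ as given, and Theorem 6 provides no rate. The optimal dependence of Theorem 3 on $L$ remains open.

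## Appendix A. Outline of Appendices

Appendix B proves the population results, and Appendix C proves the estimation results. Appendix D states the standard facts (F1)–(F4) that we use.

## Appendix B. Identification

### B.1 Proof of Lemma 1

*Statement 1.* Suppose every $\eta_j$ has essential supremum $1$. If $\sum_j\alpha_j\nu_j\ge0$, then $\alpha\cdot\eta\ge0$ a.e. Since $\eta$ is arbitrarily close to $e_j$ with positive probability, $\alpha_j\ge0$. This gives **(A)**.

Conversely, suppose $\eta_j\le1-\theta$ a.e. for some $\theta\in(0,1)$. Then $\sum_{k\ne j}\nu_k-\theta\nu_j$ has density at least $\theta^2$. Normalizing it gives a distribution that violates **(A)**.

Finally, $r\in\operatorname{conv}C$ a.e., and $\|r-c_j\|\le2(1-\eta_j)$. Under **(A)**, each $c_j$ therefore belongs to the support of the law of $r(X)$.

*Statement 2.* The largest measure below all $P_j$, $j\in T$, has density $\min_{j\in T}\eta_j/w_j$. The last claim follows because $T(x)$ takes finitely many values. ∎

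### B.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** *Sufficiency.* Assume **(B★)**. If $c_j$ were a convex combination of the other columns, some kernel vector would be positive exactly on $\{j\}$, which is an overlap set. Hence the $c_j$ are $L$ distinct vertices of $\operatorname{conv}C$.

Let $(C',\eta')$ be another jointly irreducible factorization with at most $L$ columns. By Lemma 1, $\operatorname{conv}C'=\operatorname{conv}C$. Every vertex must be a column of $C'$, so $C'=C$ after a permutation.

Then $h(x)=\eta(x)-\eta'(x)$ lies in $\ker C$, and its positive entries lie in $T(x)$. If $h(x)\ne0$, it has a positive entry. Nonempty subsets of overlap sets are overlap sets, so **(B★)** forces $h=0$ a.e.

*Necessity.* Let $h\in\ker C$ be nonzero, and suppose $T=\{j:h_j>0\}$ is an overlap set. Suppose we can find $\theta>0$ and an event $A$ with $\bar P(A)>0$ such that, for all $j\in T$,

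$$\eta_j\ge\theta\text{ on }A,\qquad \operatorname*{ess\,sup}_{A^c}\eta_j=1.\tag{3}$$

For $0<t<\theta/\|h\|$, the function $\eta^t=\eta-th\mathbf 1_A$ takes values in $\Delta_L$ and satisfies $C\eta^t=r$. Coordinates outside $T$ have not decreased. By (3) and Lemma 1, this factorization is jointly irreducible. It has the same $C$, and hence the same $\Pi^+$. Its weights $w-t\bar P(A)h$ differ for different $t$, so we obtain a continuum of factorizations.

If $|T|\ge2$, take $A=\{\min_{j\in T}\eta_j\ge\theta\}$ with $\theta$ small. On $A$ we have $\eta_j\le1-\theta$ for $j\in T$, so (3) holds.

If $T=\{j\}$ and $P_j$ is not $\{0,1\}$-valued, choose $B$ with $0<P_j(B)<1$. Exchanging $B$ and $B^c$ if necessary, we have $\operatorname{ess\,sup}_{B^c}\eta_j=1$. Take $A=B\cap\{\eta_j\ge\theta\}$ with $\theta$ small.

In the remaining case, $T=\{j\}$, and we scale $h$ so that $h_j=1$. The function $\eta-\eta_jh$ vanishes in coordinate $j$ and is at least $\eta$ in the others. It gives a jointly irreducible factorization with $L-1$ base distributions. ∎

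**Proof of Theorem 2.** Under **(B★)**, Theorem 1 determines the factorization up to a permutation. If the columns of $\Pi^+$ are distinct, only the identity preserves $\Pi^+$.

Necessity of **(B★)** is the second statement of Theorem 1. If two columns of $\Pi^+$ agree, then, as KBS observe, exchanging the two classes gives another factorization with the same pattern. It is a different one because jointly irreducible distributions are distinct. ∎

### B.3 Proof of Proposition 1

Choose unit intervals at positive distance from one another, indexed by the subsets of $[L]$ of size $1$ or $s$. Let $P^{(s)}_j$ be uniform on the union of the intervals whose index contains $j$. This family satisfies **(A″)**, and its overlap sets are exactly the nonempty sets of size at most $s$. Hence $\Pi$ is $s$-identifying if and only if every nonzero kernel vector has more than $s$ positive entries. By symmetry, "positive" may be replaced by "negative."

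*Statement 1.* If $M\ge L$, take a matrix of full column rank. If $M\ge2s+1$, take row $i$ proportional to $(j^{i-1})_{j\le L}$. Suppose $h\in\ker\Pi$ is negative exactly on a set $T$ with $|T|\le s$. The polynomial $g(t)=\prod_{k\in T}(t-k)^2$ has degree at most $M-1$, so $\sum_jh_jg(j)=0$. Thus $h$ vanishes off $T$. Since $\sum_jh_j=0$, we get $h=0$.

If $M<L$ and $M\le2s$, there is a nonzero kernel vector with at most $M+1\le2s+1$ nonzero entries. It or its negative has at most $s$ positive entries.

*Statement 2.* Let a nonzero kernel vector be positive on $T$ and negative on $U$, and zero elsewhere. Each row meets both sets or neither, so $\Gamma(T)=\Gamma(U)$. Conversely, if $\Gamma(T)=\Gamma(U)$, choose the weights so that every row gives $T$ and $U$ equal mass. Then $\mathbf 1_T-\mathbf 1_U\in\ker\Pi$. This proves the equivalence.

For existence, use the identity pattern if $2s>L$. Otherwise use the graph in (F3) with $k=2s$, deleting empty rows. Suppose $\Gamma(T)=\Gamma(U)$, where without loss of generality $|T|\le\min(s,|U|)$. Choose $U'\subseteq U$ with $|U'|=|T|$. Then
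$$|\Gamma(T\cup U')|=|\Gamma(T)|\le D|T|,$$
whereas (F3) requires at least $\frac32D|T|$. ∎

**A well-conditioned example.** We use the design of Kautz and Singleton (1964). Let $q$ be the least prime with $q\ge3sk$. Index the $L=q^k$ classes by polynomials of degree less than $k$ over $\mathbb F_q$, and the $M=q^2$ samples by points of $\mathbb F_q^2$. Each sample gives equal weight to the polynomials whose graph contains its point. Then $c_j$ is uniform on $q$ rows, and two columns share fewer than $k$ rows.

Let $|T|\le s$ and $h\ge0$ off $T$. Put $y_i=1$ outside $\Gamma(T)$, $y_i=\operatorname{sign}h_j$ on rows that meet only one $j\in T$, and $y_i=0$ elsewhere. Each $c_j$ has mass at most $1/3$ on $\Gamma(T\setminus\{j\})$. Therefore $h_j(y\cdot c_j)\ge|h_j|/3$ for all $j$, and $\sigma_T\ge1/3$. The definitions also give $\gamma\ge2\min_j\sigma_{\{j\}}\ge2/3$.

## Appendix C. Estimation

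### C.1 Lemmas for Estimation

We repeatedly use the following inequality for nonzero vectors:

$$\Big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\max(\|u\|,\|u'\|)}.\tag{4}$$

**Proof of Lemma 2.** Let $H=\{h:\|h\|\le1,\ h_k\ge0\text{ for }k\notin T\}$. By the minimax theorem,

$$\max_{\|y\|_\infty\le1/\hat\sigma_T}\ \min_{h\in H}\,(v-\hat C^Ty)\cdot h=\min_{h\in H}\big(v\cdot h+\|\hat Ch\|/\hat\sigma_T\big)\ge0.$$

Take a maximizing $y$. Test it with $h=e_k$ for all $k$, and with $h=-e_k$ for $k\in T$. ∎

**Lemma 3.** *Let $Z_t=(I_t,J_t,X_t)$, $t\le N$, be independent. Let $\Phi$ be a finite set of measurable $[-1,1]$-valued functions. Consider all functions*

$$g(i,j,x)=\phi\big(i,j,x,\mathbf 1_{E_0}(x),\dots,\mathbf 1_{E_L}(x)\big),\qquad\phi\in\Phi,\quad E_0,\dots,E_L\in\mathcal E.$$

*For an absolute constant $K_0$, with probability at least $1-\delta$,*

$$\sup_g\Big|\frac1N\sum_t\big(g(Z_t)-\mathbb Eg(Z_t)\big)\Big|\le K_0\sqrt{\frac{\log|\Phi|+VL\log L+\log(1/\delta)}N}.$$

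**Proof.** Fix a probability measure $Q$ and $u\in(0,1]$. Changing each $E_l$ on a set of measure at most $u^2/(4(L+1))$ changes $g$ by at most $u$ in $L_2(Q)$. By (F1), the logarithm of the $u$-covering number is at most $\log|\Phi|+O(VL\log(2L/u))$. Apply (F2). ∎

Let $J_t$ be the hidden labels of the second data set. We apply Lemma 3 three times, each with failure probability $\delta/3$. On the first data set, we use $u_i\mathbf 1_E(x)$ with $u\in\{\pm1\}^M$. On the second, conditionally on $\hat C$, we use $f_i(x)$ and $\hat c_j\cdot f(x)$ with $f\in\mathcal F$. In the last two cases $|\Phi|\le4^L$, since $v$ and $\hat\tau$ each take at most $2^L$ values.

For a large enough absolute constant $K$, with probability at least $1-\delta$, the following hold for all $E\in\mathcal E$ and $f\in\mathcal F$:

$$\|R^\dagger(E)-R(E)\|\le\epsilon,\tag{5}$$

$$\Big|\frac1N\sum_tf_{I_t}(X_t)-\sum_j\int c_j\cdot f\,d\nu_j\Big|\le\epsilon,\qquad\Big|\frac1N\sum_t\hat c_{J_t}\cdot f(X_t)-\sum_j\int\hat c_j\cdot f\,d\nu_j\Big|\le\epsilon.\tag{6}$$

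The next lemma ends with a vertex perturbation argument of the kind used by Arora et al. (2012).

**Lemma 4.** *If (5) holds and $b<\gamma/28$, then, after a permutation, $\rho:=\max_j\|\hat c_j-c_j\|\le36b/\gamma$.*

**Proof.** By (4) and (5), every set considered by ColumnsHat satisfies

$$\operatorname{dist}(r^\dagger(E),\operatorname{conv}C)\le\operatorname{rad}(E).\tag{7}$$

This includes the case $\bar P(E)=0$, where $\operatorname{rad}(E)\ge2$.

*Step 1: the two hulls are close.* Fix $b'\in(b,\gamma/28)$. For each $j$, choose $A_j\in\mathcal E$ whose ratio in the definition of $b$ is at most $b'$. Since $\gamma\le2$, we have $\epsilon\le b'\bar P(A_j)\le\bar P(A_j)/2$. Hence $\bar P^\dagger(A_j)\ge\bar P(A_j)/2$ and $\operatorname{rad}(A_j)\le4b'$. Moreover,

$$\|r^\dagger(A_j)-c_j\|\le\frac{2\epsilon+2\sum_{k\ne j}\nu_k(A_j)}{\bar P(A_j)}\le2b'.$$

Together with (7), this gives $\Psi(A_1,\dots,A_L)\le4b'$. The minimizer obeys the same bound. Consequently, there are $\lambda^l\in\Delta_L$ with $\|\hat c_l-C\lambda^l\|\le4b'$, and

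$$\operatorname{dist}(c_j,\operatorname{conv}\hat C)\le2b'+\operatorname{rad}(A_j)+4b'\le10b'.$$

*Step 2: the vertices are close.* Fix $j$. By separation, there is $u$ with $\|u\|_\infty\le1$ and $u\cdot c_j\ge u\cdot c_k+\gamma$ for all $k\ne j$. By Step 1, some $l=l(j)$ satisfies $u\cdot\hat c_l\ge u\cdot c_j-10b'$. Hence

$$\gamma(1-\lambda^l_j)\le u\cdot c_j-u\cdot C\lambda^l\le14b'<\gamma/2.$$

Thus $\lambda^{l(j)}_j>1/2$, so $j\mapsto l(j)$ is a permutation. Finally,

$$\|\hat c_{l(j)}-c_j\|\le4b'+28b'/\gamma\le36b'/\gamma.$$

Let $b'\downarrow b$, using that there are finitely many permutations. ∎

### C.2 Proof of Theorem 3

Work on the event (5)–(6). Each quantity to be bounded is at most $2$. We may therefore assume $b<\gamma/28$, and we order the outputs as in Lemma 4.

*Step 1: the fitted labels match the test functions.* Write $\Lambda_\mu(f)=\sum_j\int\hat c_j\cdot f\,d\mu_j$. The first inequality in (6) gives

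$$\Big|\frac1N\sum_tf_{I_t}(X_t)-\Lambda_\nu(f)\Big|\le\epsilon+\rho.$$

By the second inequality in (6), the true labels have objective value at most $2\epsilon+\rho$ in RelabelHat. So do the fitted labels. Therefore

$$\sup_{f\in\mathcal F}|\Lambda_{\hat\nu}(f)-\Lambda_\nu(f)|\le3\epsilon+2\rho.\tag{8}$$

*Step 2: local inversion.* We claim that for all $\tau\in(0,1]$ and $E\in\mathcal E$,

$$\|\nu(E)-\hat\nu(E)\|\le\frac{6\epsilon+4\rho+3a(\tau)}\tau.\tag{9}$$

This is trivial if $\rho>\tau/2$, so suppose $\rho\le\tau/2$. Let $\hat\tau$ be the smallest $\hat\sigma_T$ that is at least $\tau/2$. It exists because $\hat\sigma_\emptyset=1$. Since $|\hat\sigma_T-\sigma_T|\le\rho$, the inequality $\sigma_T\ge\tau$ implies $\hat\sigma_T\ge\hat\tau$.

Fix $S\in\mathcal E^L$, and let $a_S$ be the probability of the event in the definition of $a(\tau)$. Let $v$ be a sign vector of $\nu(E)-\hat\nu(E)$, and let $f$ be given by (2). By Lemma 2 and the nonnegativity of $\hat\nu$,

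$$\Lambda_{\hat\nu}(f)/\hat\tau\le v\cdot\hat\nu(E).$$

Outside an event of probability $a_S$, we have $J\in T_S(X)$ and $\hat\sigma_{T_S(X)}\ge\hat\tau$. There Lemma 2 gives $\hat c_J\cdot f(X)/\hat\tau=v_J\mathbf 1_E(X)$. On the exceptional event, the two sides differ by at most $1+1/\hat\tau\le3/\tau$. Thus

$$\Lambda_\nu(f)/\hat\tau\ge v\cdot\nu(E)-3a_S/\tau.$$

Subtract the two displayed inequalities, apply (8), and take the infimum over $S$. This proves (9).

*Step 3: conclusion.* We have $\epsilon\le b\le2b/\gamma$ and $\rho\le36b/\gamma$, so (9) gives the bound $\mathcal B$. The other two claims follow by summing

$$w_j|\hat P_j(E)-P_j(E)|\le|\hat\nu_j(E)-\nu_j(E)|+|\hat w_j-w_j|,$$

$$\|\hat w_j\hat c_j-w_jc_j\|\le w_j\rho+|\hat w_j-w_j|$$

over $j$, since $\|\hat w-w\|\le\mathcal B$ and $\rho\le\mathcal B$. ∎

### C.3 Proof of Theorem 4

The class $\mathcal E\cup\mathcal A_n$ has VC dimension at most $V+\sqrt n+1$, so $\epsilon\to0$. The algebra $\bigcup_n\mathcal A_n$ approximates every event arbitrarily well in $\bar P$-measure.

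By Lemma 1, $\{\eta_j>1-\zeta\}$ has positive measure for each $\zeta>0$. Approximating it gives a fixed $E\in\bigcup_n\mathcal A_n$ of positive measure with $\sum_{k\ne j}\nu_k(E)\le2\zeta\bar P(E)$. Hence $b\to0$.

By **(B★)**, $\gamma>0$, and the minimum $\tau$ of $\sigma_T$ over overlap sets is positive. Let $S_j$ approximate $\{\eta_j>0\}$. Outside the symmetric differences, $T_S(X)=T(X)$, which almost surely is an overlap set containing $J$. Hence $a(\tau)\to0$. Theorem 3 and the Borel–Cantelli lemma give the first claim.

For the second claim, Lemma 4 shows that $\hat C\to C$ under the same permutations. Evaluated at $C$, the ordering criterion vanishes for a permutation $\psi$ exactly when $\Gamma(\{\psi(j)\})\subseteq\Gamma(\{j\})$ for all $j$. Summing cardinalities shows that all these inclusions are equalities, so $\psi$ is the identity. Every other permutation has positive cost. The correct order is therefore selected for all large $n$. ∎

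### C.4 Proof of Theorem 5

Put $w_*=\min_jw_j$.

*Upper bounds.* On $\mathcal M(\theta)$ we have $b\le2\epsilon/w_*$. Apply Theorem 3 with $\delta=1/4$. Use $\tau=\sigma_{[L]}$ under full rank, and $\tau=\tau_0$ otherwise.

*The term $\sqrt{V/n}$.* Let $P_j$ be uniform on $D_j=[j,j+\frac12]$ for $j\ge2$. Let $P_1$ be any histogram distribution on $V$ equal bins of $D_1$. These models belong to $\mathcal M(0)$. The two data sets can be simulated from $2N$ draws of the bin index under $P_1$.

Every union of bins is in $\mathcal E$, and $\sum_j\hat\nu_j/w_1$ estimates its $P_1$-mass within $\operatorname{err}(\hat\nu,\nu)/w_1$. Passing to a nearest distribution on the bins at most doubles this error. The lower bound follows from (F4).

*The term $\theta$.* Take a nonzero $h\in\ker C$, scaled so that its positive and negative parts $h^+,h^-$ belong to $\Delta_L$. Then $Ch^+=Ch^-$. Put $\theta'=\min(\theta,w_*)$, $U_0=[-2,-1)$ and $U_1=[-1,0)$.

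For $\omega\in\{0,1\}$, construct a random model as follows.

1. Give each of $U_0,U_1$ uniform $\bar P$-mass $\theta'/2$, and divide each into $Q$ equal cells.
2. View each cell as a circle, and divide it into arcs assigned to the classes. The proportions are $h^+$ in $U_\omega$ and $h^-$ in $U_{1-\omega}$.
3. Rotate the cells independently and uniformly.
4. Spread the remaining mass $w_j-\theta'|h_j|/2\ge w_j/2$ of $\nu_j$ uniformly on $D_j$.

Every realization has weights $w$, and hence mixing matrix $\Pi$. It belongs to $\mathcal M(\theta)$, as the choice $S_j=D_j$ shows.

Realizations with different $\omega$ are at $\operatorname{err}$-distance at least $\theta'$. For the identity permutation, use $E=U_0$. For a permutation that moves $j$, use $E=D_j$.

Since $Ch^+=Ch^-$, the $\tilde P_i$-mass of a cell depends on neither $\omega$ nor the rotations. The same is true of $\tilde P_i$ outside the cells. If no two observations share a cell, averaging over the rotations makes their positions within the cells independent and uniform.

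The two averaged laws of the data therefore differ in total variation by at most the probability that two observations share a cell. This probability tends to zero as $Q\to\infty$. An estimator with error below $\theta'/2$ with probability $3/4$ would recover $\omega$ with probability $3/4$, which is impossible for large $Q$. Hence $\mathcal R_n\ge\theta'/2\ge w_*\theta/2$. ∎

### C.5 Proof of Theorem 6

**Lemma 5.** *Fix $P$. For almost every $\Pi$, the following hold.*

1. *For all large $m$, every $z$ in the span of at most $M$ of the vectors $\nu(B_1),\dots,\nu(B_m)$ satisfies $\|Cz\|\ge m^{-M-3}\|z\|$.*
2. *For $\bar P$-a.e. $x$, every sparse solution of $Cz=r(x)$ equals $\eta(x)$.*

**Proof.** Let the rows $\pi_i$ of $\Pi$ be independent and uniform on $\Delta_L$. Constants in this proof depend only on $L$ and $M$.

For every Euclidean unit vector $u$, we have $\Pr(|\pi_i\cdot u|\le t)=O(t)$. Indeed, a uniform point of $\{x\ge0:\|x\|\le1\}$ can be written as $\lambda\pi_i$ with $\lambda\le1$. On the event in question, this point lies in a slab of width $2t$.

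Let $W$ be a fixed subspace of dimension $1\le k\le M$. Let $A$ be the $k\times k$ matrix of the first $k$ rows of $\Pi$ acting on $W$, in an orthonormal basis. Condition on all rows but the $i$th, and choose a unit vector of $W$ orthogonal to them. The bound above shows that the Euclidean distance $d_i$ from row $i$ of $A$ to the span of the other rows satisfies $\Pr(d_i\le t)=O(t)$. The columns of $A^{-1}$ have Euclidean norms $1/d_i$. Consequently, uniformly in $W$,

$$\Pr\Big(\min_{z\in W,\ \|z\|_2=1}\|\Pi z\|_2\le t\Big)=O(t).\tag{10}$$

Apply (10) with $t=m^{-M-2}$ to the at most $m^M$ spans of at most $M$ vectors among $P(B_1),\dots,P(B_m)$. These vectors do not depend on $\Pi$, and the failure probabilities are summable in $m$. By Borel–Cantelli, for large $m$ and every $z$ in such a span,

$$\|C\operatorname{diag}(w)z\|=\frac{\|\Pi z\|}M\ge\frac{m^{-M-2}}{M\sqrt L}\|z\|\ge m^{-M-3}\|\operatorname{diag}(w)z\|.$$

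Since $\nu(B)=\operatorname{diag}(w)P(B)$, this proves statement 1.

Let $p(x)$ be the density of $P$ with respect to $\sum_jP_j$. For fixed $x$, (10) shows that $\Pi$ is almost surely injective on the span of $p(x)$ and any $M-1$ coordinate vectors. Statement 2 follows from Fubini's theorem, because $\eta(x)$ is proportional to $\operatorname{diag}(w)p(x)$. ∎

Fix a matrix $\Pi$ as in Lemma 5. Then $C$ is injective on the span of any $M$ vectors $\nu(B_k)$. Each class has a rational anchor box and $M\ge2$, so the $c_j$ are distinct. Also, $\eta(x)$ is sparse a.e.

*Step 1: identification.* Let $(C',\eta')$ be a competing factorization. Its anchors give rational boxes $B'_k$ with $c'_k=r(B'_k)=C\eta(B'_k)$. At almost every point $x$ of a true anchor for $j$,

$$Ce_j=C\sum_k\eta'_k(x)\,\eta(B'_k),$$

and the sum has at most $M-1$ nonzero terms. By injectivity, the sum equals $e_j$. As $e_j$ is an extreme point of $\Delta_L$, some $\eta(B'_k)$ equals $e_j$. Thus every $c_j$ is a column of $C'$, and $C'=C$ after a permutation. Statement 2 of Lemma 5 then gives $\eta'=\eta$.

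*Step 2: estimation of $C$.* By Hoeffding's inequality and Borel–Cantelli, almost surely for all large $n$,

$$\max_{k,l\le m}\|R^\dagger(B_k\cap B_l)-R(B_k\cap B_l)\|\le n^{-1/3}.$$

By (4), all active boxes then satisfy $\|r^\dagger(B)-r(B)\|\le2mn^{-1/3}=o(n^{-1/4})$.

We claim that each fixed anchor box is eventually accepted and every other fixed box is eventually not accepted. A null box is eventually inactive. For a box $B$ of positive mass, there are three cases.

- *$r$ is not a.e. constant on $B$.* The vector measure $R(B\cap\cdot)-\bar P(B\cap\cdot)r(B)$ is nonzero. Rational boxes form a generating $\pi$-system and exhaust the space, so this measure is nonzero on one of them. Test (a) eventually fails.

- *$r$ is a.e. constant on $B$, but $B$ is not an anchor.* By statement 2 of Lemma 5, $\eta$ is a.e. constant on $B$. Hence $\eta(B)$ is sparse, and $r(B)$ is a convex combination of at most $M-1$ columns. By injectivity, it differs from each of them. Using fixed anchor boxes for these columns, we see that test (b) eventually fails.

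- *$B$ is an anchor for $j$.* Test (a) eventually holds. Suppose that (b) fails with boxes $B'_k$ and weights $\lambda_k$. Put $z=e_j-\sum_k\lambda_k\eta(B'_k)$. For large $n$, we have $\|Cz\|\le2n^{-1/4}$ and $\|c_j-r(B'_k)\|\ge1/(2m)$. The map $u\mapsto\|e_j-u\|=2(1-u_j)$ is affine on $\Delta_L$, so
$$\|z\|=\sum_k\lambda_k\|e_j-\eta(B'_k)\|\ge\frac1{2m}.$$
Lemma 5 now gives $2n^{-1/4}\ge m^{-M-4}/2$, which is false for large $n$.

This proves the claim. Choose a finite initial segment of the enumeration that contains an anchor for each class. Eventually, exactly the anchors in this segment are accepted, and the scan keeps one of them per class. Hence $\rho=\max_j\|\hat c_j-c_j\|\to0$ after a permutation.

*Step 3: estimation of $\nu$.* Apply Lemma 3 with $\delta=n^{-2}$ and with one sign for each pair of a sample index and an atom of $\mathcal A_n$. Then $\log|\Phi|\le M\sqrt n$, and almost surely

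$$\xi_n:=\sup_{E\in\mathcal E}\sum_A\|R^\dagger(A\cap E)-R(A\cap E)\|\to0.$$

Let $A_n(x)$ be the atom containing $x$. By (4) and martingale convergence,

$$\int\|r^\dagger(A_n(x))-r(x)\|\,d\bar P\le2\xi_n+\int\|r(A_n(x))-r(x)\|\,d\bar P\to0.$$

Write $\hat z_n(x)=\hat z(A_n(x))$. Since $\eta(x)$ is feasible in line 3 of the algorithm,

$$\|C\hat z_n(x)-r(x)\|\le2\rho+2\|r^\dagger(A_n(x))-r(x)\|.$$

The left side therefore tends to zero in $\bar P$-measure.

Fix $\zeta>0$. By compactness and statement 2 of Lemma 5, the infimum of $\|Cz-r(x)\|$ over sparse $z\in\Delta_L$ with $\|z-\eta(x)\|\ge\zeta$ is positive for a.e. $x$. Thus $\hat z_n\to\eta$ in measure, and by boundedness in $L_1(\bar P)$. Finally,

$$\operatorname{err}(\hat\nu,\nu)\le\xi_n+\int\|\hat z_n-\eta\|\,d\bar P\to0.$$

*Step 4: the converse.* Let $M\le s<L$, and take $P=P^{(s)}$ from Appendix B.3. For any $\Pi$, there is a nonzero $h\in\ker C$ with at most $s+1$ nonzero entries. Choose $k$ with $h_k<0$. Choose a set $T$ of size $s$ that omits $k$ and contains the rest of the support of $h$.

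On the interval indexed by $T$, the vector $\eta$ is constant and has support $T$. On a short subinterval, replace it by $\eta-th$, where $t>0$ is the largest value that keeps it nonnegative. Coordinate $k$ becomes positive, and at least one coordinate in $T$ vanishes. Thus (1) and **(A″)** are preserved, and the overlap number remains at most $s$. Varying the length of the subinterval gives infinitely many weight vectors, and hence infinitely many factorizations. ∎

## Appendix D. Previous Results

**(F1)** (Haussler, 1995). For every probability measure $Q$ and $u\in(0,1]$, a class of VC dimension at most $V$ has a $u$-cover in the distance $Q(E\triangle E')$ of size at most $e(V+1)(2e/u)^V$.

**(F2)** (Symmetrization, Dudley's bound and bounded differences; see Boucheron et al., 2013). Let $Z_1,\dots,Z_N$ be independent. Let $\mathcal G$ be a class of $[-1,1]$-valued functions whose $L_2(Q)$ covering numbers are at most $\mathcal N(u)$ for every $Q$. For an absolute constant $K_1$, with probability at least $1-\delta$,

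$$\sup_{g\in\mathcal G}\Big|\frac1N\sum_t(g(Z_t)-\mathbb Eg(Z_t))\Big|\le\frac{K_1}{\sqrt N}\Big(\int_0^1\sqrt{1+\log\mathcal N(u)}\,du+\sqrt{\log(1/\delta)}\Big).$$

**(F3)** (Foucart and Rauhut, 2013, Chapter 13). For $k\le L$, there is a bipartite graph with $L$ left vertices of a common degree $D\geq1$ and $O(k\log(eL/k))$ right vertices, in which every set $T$ of at most $k$ left vertices has at least $\frac34D|T|$ neighbors.

**(F4)** (See Canonne, 2020). There is an absolute $c>0$ with the following property. For $k\ge2$, every estimator of a distribution on $k$ points from $N$ draws has, for some distribution, total variation error at least $c\min\{1,\sqrt{k/N}\}$ with probability greater than $1/4$.
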